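# Random Team Splits Control Tensor Approximation at Quasi-Polynomial Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensorised critics for cooperative multi-agent reinforcement learning approximate the joint action-value function by a tensor of low CP rank. We study how accurate such an approximation can be when no exact low-rank structure is present. Split the agents into two teams by fair coin flips, and let $\tau_k$ be the expected squared error of the best rank-$k$ approximation of the resulting matrix. We prove that every unit tensor has a complex CP approximation of rank $\exp(\mathrm{poly}(1/\epsilon)\log^2 2k)$ with squared error at most $2\tau_k+\epsilon$. This rank is independent of the numbers of agents and actions, and the factor 2 is optimal for any such rank bound. If each term may also carry interactions among $\mathrm{poly}(1/\epsilon)\log 2k$ agents at a time, then $\mathrm{poly}(1/\epsilon)k^3$ terms reach error $\tau_k+\epsilon$. We further show that CP tensors of quasi-polynomial rank match randomly ordered tensor trains up to additive error $\epsilon$, and we derive convergence and error bounds for weight-constrained policy evaluation. All errors are mean-square errors under product action distributions. The results concern representation and make no claim about running time.

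## 1 Introduction

A team of $n$ agents with action set $U$ has $|U|^n$ joint actions, so any practical critic must compress the joint action-value function. TESSERACT (Mahajan et al., 2021) treats this function as a tensor with one mode per agent and fits a CP decomposition. Its analysis assumes that rewards and transitions have exactly bounded CP rank. Its authors leave open what happens when the chosen rank is insufficient, and how other formats such as tensor trains behave.

Both questions lead to a more basic one: *which tensors can a short CP decomposition approximate?* There is a simple necessary condition. A sum of $k$ products has matrix rank at most $k$ however the agents are divided into two teams. A good CP approximation therefore forces the singular values of these matrices to have small tails.

A converse is much less clear. A low-rank matrix approximation places no visible restriction on its singular vectors, each of which is a function of about $n/2$ agents. The standard conversions from matrix approximations to tensor approximations lose a factor of order $n$ in squared error, and they give CP rank exponential in $n$ (De Lathauwer et al., 2000; Oseledets, 2011).

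We prove a converse with no dependence on $n$ or $|U|$. It uses only the average error $\tau_k$ over random splits, and it applies to every tensor. For unit tensors, complex factors and a fixed additive tolerance $\epsilon$, our contributions are:

1. A CP approximation of rank $k^{O(\log k)}$ with squared error $2\tau_k+\epsilon$, and a proof that the factor 2 cannot be lowered.
2. An approximation with squared error $\tau_k+\epsilon$ by $O(k^3)$ terms, each a product modified by interactions of order $O(\log k)$. Logarithmic order is necessary if the total weight of the terms is to be polynomial.
3. A proof that CP rank $k^{O(\log k)}$ matches, up to $\epsilon$, the average error of tensor trains of bond dimension $k$ over random orderings of the agents.
4. A convergent evaluation scheme for product policies whose error is bounded through $\tau_k$, with no rank assumption on the dynamics.

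## 2 Background

**Cooperative MARL setting.** We consider a finite multi-agent MDP $\langle S,U,P,r,n,\gamma\rangle$ with rewards in $[0,1]$. A product policy has the form $\pi(\mathbf u|s)=\prod_i\pi^i(u^i|s)$. Its action-value function $Q^\pi$ is the fixed point of the Bellman operator $\mathcal T^\pi$. For each state, $Q^\pi(s)$ is a tensor in $\bigotimes_i L^2(\pi^i(\cdot|s))$, and squared distance in this space is mean-square error under $\pi$.

**Tensors and splits.** Let $H_1,\dots,H_n$ be finite-dimensional complex Hilbert spaces with fixed orthonormal bases. Put $H_A=\bigotimes_{i\in A}H_i$ and $H_\emptyset=\mathbb C$. For $T\in H_{[n]}$, let $T_A$ be its matrix with the modes in $A$ as rows and the other modes as columns. The *rank across $A$* is the rank of $T_A$. The *marginal* on $A$ is $\rho_A(T)=T_AT_A^*$. Marginals on smaller sets are obtained by partial trace, and $\rho_A(T)$ and $\rho_{A^c}(T)$ have the same nonzero eigenvalues.

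We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_1$ for the trace norm. The Ky Fan norm $\|X\|_{(k)}$ is the sum of the $k$ largest singular values of $X$. It equals the maximum of $|\mathrm{tr}(GX)|$ over contractions $G$ of rank at most $k$. A *$p$-random subset* contains each element independently with probability $p$.

**Tensor decompositions.** A tensor has CP rank at most $R$ if it is a sum of $R$ products $g_1\otimes\dots\otimes g_n$. Given an ordering of the modes, a tensor train of bond dimension $k$ is a tensor of rank at most $k$ across every prefix. Such a tensor has rank at most $k^2$ across every interval.

## 3 Methodology

### 3.1 Split error, degree and weight

Let $\tau_k(T;A)$ be the squared distance from $T_A$ to the matrices of rank at most $k$. The *split error* is
$$\tau_k(T)=\mathbb E_A\,\tau_k(T;A)=\|T\|^2-\mathbb E_A\|\rho_A(T)\|_{(k)},$$
where $A$ is a uniformly random subset of $[n]$.

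A *centre* is a choice of unit vectors $g_i\in H_i$. It decomposes the tensor space orthogonally into the subspaces
$$H^J=\bigotimes_{i\in J}g_i^\perp\otimes\bigotimes_{i\notin J}\mathbb Cg_i,\qquad J\subseteq[n].$$
A tensor has *degree at most $d$* if it lies in $\bigoplus_{|J|\le d}H^J$ for some centre. As a function of the joint action, it then has the form
$$\sum_{|J|\le d}f_J(\mathbf u^J)\prod_{i\notin J}g_i(u^i).$$
Degree 0 means rank one.

The *weight* $W_d(T)$ is the minimum of $\sum_r|w_r|$ over representations $T=\sum_rw_r\phi_r$ by unit tensors of degree at most $d$. Each term may have its own centre. The weight is a norm, and $W_0$ is the tensor nuclear norm. For tensors on disjoint sets of modes,
$$W_{2d}(a\otimes b)\le W_d(a)W_d(b).\tag{1}$$

We will use Maurey's sampling argument (Pisier, 1981). Suppose $W_d(T')\le B$. Absorb the phases into the terms, sample $R$ terms with probabilities proportional to their weights, and rescale their average to have mean $T'$. Its variance is at most $B^2/R$. Hence, for any $T$, some sum $T''$ of $R$ terms with total weight at most $B$ satisfies
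$$\|T-T''\|^2\le\|T-T'\|^2+B^2/R.\tag{2}$$

### 3.2 Weight-constrained policy evaluation

Our approximations have bounded weight as well as bounded rank. We can therefore replace the rank constraint of TESSERACT by a convex one.

**Algorithm 1** (parameters $M$, $R$)

1. Start from any $Q_0$.
2. For $t=0,1,\dots$ and each state $s$, let $Q_{t+1}(s)$ be the point nearest to $(\mathcal T^\pi Q_t)(s)$ in the ball $\{W_0\le M/(1-\gamma)\}$.
3. Reduce the limit to $R$ terms per state by the sampling procedure above.

### 3.3 Why random splits?

Remove one agent, and write the marginal of the others as a mixture of unit tensors. If that agent was correlated with the rest, the mixture can be chosen so that singular values across a random split become more concentrated. A suitable potential measures this progress and can increase by only $O(\log k)$ in total. After a random fraction of the agents is removed, a typical remaining tensor therefore either has nearly low degree or has almost no mass on its leading singular values. A duality argument turns this dichotomy into an approximation of the original tensor.

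The factor 2 has a separate source. If the marginal of a tensor on some group of agents has only small eigenvalues, then two splits whose sides intersect in that group capture nearly orthogonal parts of the tensor. On average, each captures at most about half.

## 4 Analysis

Throughout, $k\ge1$ is an integer, $\epsilon\in(0,1)$, and
$$L=(2/\epsilon)^{c_0},\qquad M=\exp\big(L\ln^2(2k)\big),$$
where $c_0$ is a sufficiently large absolute constant. Theorems 1–3 hold for every $n$ and all dimensions of the $H_i$. **Their proofs are in Appendix A.**

**Theorem 1 (CP approximation).** *For every unit tensor $T$ there is a linear combination $T'$ of at most $M$ unit rank-one tensors, with total weight at most $M$, such that*
$$\|T-T'\|^2\le2\tau_k(T)+\epsilon.$$

Let $e_R(T)$ be the infimum of the squared error over tensors of CP rank at most $R$. Together with the necessary condition of Section 1, Theorem 1 gives, for $R=\lfloor M\rfloor$,
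$$\tau_R(T)\le e_R(T)\le2\tau_k(T)+\epsilon.$$
So matrix singular values bound the CP error from both sides, uniformly in the order of the tensor.

Allowing low-order interactions removes the factor 2 and makes the number of terms polynomial.

**Theorem 2 (Polynomially many terms).** *For every unit tensor $T$ there is a linear combination $T'$ of at most $Lk^3$ unit tensors of degree at most $L\ln(2k)$, with total weight at most $Lk^3$, such that*
$$\|T-T'\|^2\le\tau_k(T)+\epsilon.$$

Both theorems remain informative when the split error is large.

**Corollary 2.1.** *Let $T$ be a unit tensor and $\alpha\in(0,1)$.*

*(a) If $\tau_k(T)\le1-\alpha$, then $|\langle T,\phi\rangle|\ge\alpha/(4Lk^3)$ for some unit $\phi$ of degree at most $L\ln(2k)$, where $\epsilon=\alpha/2$.*

*(b) If $\tau_k(T)\le\frac12-\alpha$, then $|\langle T,\phi\rangle|\ge\alpha/(2M)$ for some unit rank-one $\phi$, where $\epsilon=\alpha$.*

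*Proof.* We have $2\,\mathrm{Re}\langle T,T'\rangle\ge1-\|T-T'\|^2$. Apply Theorem 2 or Theorem 1 and divide by the total weight. ∎

We next compare CP with tensor trains. Let $t_k(T)$ be the squared distance from $T$ to the tensor trains of bond dimension $k$, averaged over a uniformly random ordering of the modes.

**Theorem 3 (Tensor trains).** *For every unit tensor $T$, Theorem 1 also holds with the error bound $t_k(T)+\epsilon$.*

Conversely, a tensor of CP rank $R$ is a tensor train of bond dimension $R$ in every ordering. At fixed additive accuracy, tensor trains can therefore gain more than a quasi-polynomial advantage in rank only through an informative ordering of the agents.

Our last result needs one assumption on the policy.

**Assumption 1.** *$\pi$ is a product policy, and $\omega$ is a stationary distribution of the state chain that it induces.*

Put $\|Q\|_\pi^2=\mathbb E_{s\sim\omega,\mathbf u\sim\pi}|Q(s,\mathbf u)|^2$ and $\bar\tau_k=\mathbb E_{s\sim\omega}\,\tau_k(Q^\pi(s))$.

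**Theorem 4 (Policy evaluation).** *Under Assumption 1, the iterates of Algorithm 1 converge in $\|\cdot\|_\pi$ at rate $\gamma^t$. With $M$ as above and $R=\lceil M^2/\epsilon\rceil$, the output $\widehat Q$ has complex CP rank at most $R$ in each state, and*
$$\mathbb E\|\widehat Q-Q^\pi\|_\pi^2\le\frac{2\bar\tau_k}{(1-\gamma)^2}+\frac{2\epsilon}{(1-\gamma)^4}.$$

*Proof.* By stationarity and Jensen's inequality, $\mathcal T^\pi$ is a $\gamma$-contraction in $\|\cdot\|_\pi$, as in Tsitsiklis and Van Roy (1997). The statewise projection $\mathcal P$ is nonexpansive because the ball is convex. So the iterates converge at rate $\gamma^t$ to a fixed point $\bar Q$ of $\mathcal P\mathcal T^\pi$, and
$$\|\bar Q-Q^\pi\|_\pi\le\gamma\|\bar Q-Q^\pi\|_\pi+\|\mathcal PQ^\pi-Q^\pi\|_\pi.$$
Since $\|Q^\pi(s)\|\le1/(1-\gamma)$, Theorem 1 gives $\|\mathcal PQ^\pi-Q^\pi\|_\pi^2\le2\bar\tau_k+\epsilon/(1-\gamma)^2$. Sampling adds at most $\epsilon/(1-\gamma)^2$ to the expected squared error. ∎

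## 5 Extremal Tensor Games

Two stateless games, both under the uniform policy, show the limits of these results. For convenience we allow signed payoffs.

**Proposition 1 (The factor 2 is optimal).** *For every $a\in(0,1]$ and $N\ge1$ there is a unit tensor $T$ on $2N$ agents with two actions each such that $\tau_2(T)\le a/2$ and $e_R(T)\ge a(1-R/N)$ for all $R$.*

*Proof.* With actions $u^i\in\{\pm1\}$, take
$$T(\mathbf u)=\sqrt{1-a}+\sqrt{a/N}\sum_{j=1}^Nu^{2j-1}u^{2j}.$$
For any split, the constant and the unseparated pairs sum to a function $f(\mathbf u^A)+h(\mathbf u^{A^c})$, which has rank at most 2. Each pair is separated with probability $1/2$, so $\tau_2(T)\le a/2$. Across the split into odd and even agents, $T$ has $N$ singular values equal to $\sqrt{a/N}$. This gives the lower bound. ∎

Letting $N\to\infty$ rules out every factor below 2, for any rank bound that depends only on $k$ and $\epsilon$. The case $a=1$ shows that the threshold $1/2$ in Corollary 2.1(b) is exact.

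**Proposition 2 (Logarithmic degree is necessary).** *For $k=2^n$ there is a unit tensor $T$ with $\tau_k(T)=0$ such that, for $0\le d\le n$,*
$$\|T-T'\|\le\tfrac12\quad\Longrightarrow\quad W_d(T')\ge\tfrac12\sqrt{(n-d)!}\,.$$

*Proof.* Let $T$ be the unit antisymmetric tensor in $(\mathbb C^n)^{\otimes n}$. Its marginal on $j$ modes is the projection onto antisymmetric tensors divided by $\binom nj$. All its ranks are therefore at most $2^n$.

The antisymmetrisation of a product of $j$ unit vectors has squared norm equal to their Gram determinant divided by $j!$, hence at most $1/j!$. For any centre, the projection onto degree at most $d$ is dominated by the sum of the $\binom nd$ commuting projections that fix $n-d$ modes at the centre. Thus $|\langle T,\phi\rangle|^2\le1/(n-d)!$ for every unit $\phi$ of degree at most $d$. Finally, $\|T-T'\|\le1/2$ implies $|\langle T,T'\rangle|\ge1/2$. ∎

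For $d\le\frac12\log_2k$, the required weight is $k^{\Omega(\log\log k)}$. So the degree in Theorem 2 has the right order in $k$, and the weight in Theorem 1 cannot be made polynomial.

## 6 Related Work

Value factorisation methods restrict the joint action-value function to sums of individual terms (Sunehag et al., 2017), pairwise terms (Chen et al., 2018), or interactions of bounded order (Guestrin et al., 2002; Zhan et al., 2024). Mahajan et al. (2021) and Rozada et al. (2022) use CP decompositions. These works posit a form for the function. Theorem 2 shows that products and low-order interactions together achieve, up to $\epsilon$, the accuracy of low-rank approximation across a random split.

The closest mathematical results concern the *product test* of Harrow and Montanaro (2013), whose acceptance probability is $\mathbb E_A\,\mathrm{tr}\,\rho_A(T)^2$. They show that acceptance near 1 forces $T$ to be near a single product. Beckey, Jeronimo and Wu (2026) determine the optimal trade-off, including the limiting threshold $1/2$. This is the rank-one precursor of Corollary 2.1(b). It gives no conclusion once the mass is spread over many singular values, since the acceptance probability is then below $1/2$.

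Bao, Helsen and Nguyen (2026) use random colouring to group the modes into $q$ blocks while increasing the squared product fidelity by at most $3/q$. They also use blockwise spectral projections, which appear in our Lemma 2. Their result concerns one product and many blocks, while ours concerns sums of products and two blocks. Comparisons between exact representations in every variable order and exact sums of products are studied by Ramya and Tengse (2022). We know of no published bound on CP error by split error that is uniform in the order.

Several ideas in the proof come from elsewhere. Conditioning until an entropy stops changing is the method of correlation rounding (Raghavendra and Tan, 2012), used with quantum measurements by Brandão and Harrow (2013). Separating a few indices by random colours is colour coding (Alon et al., 1995). The picture of low-degree expansions around products has a qualitative infinite-dimensional counterpart in Araki and Woods (1966), Tsirelson (2014) and Vidmar (2023).

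## 7 Conclusions & Future Work

The singular values of random two-team splits control CP approximation error up to a sharp factor of 2, an additive tolerance, and a quasi-polynomial change of rank. This gives guarantees for tensorised critics without exact rank assumptions, and it limits what an uninformed tensor train can gain.

Our bounds leave the optimal weight in Theorem 1 between $k^{\Omega(\log\log k)}$ and $k^{O(\log k)}$, and we prove no superpolynomial lower bound on the rank. We have not optimised the dependence on $\epsilon$. Algorithm 1 assumes exact projections, and Theorem 4 does not cover projection onto a fixed rank. Mean-square accuracy under a policy also does not by itself identify the best joint action.

## A Additional Proofs

Linear projections are always orthogonal. An operator on some of the modes acts as the identity on the others. A *density matrix* is a positive semidefinite matrix of trace 1.

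### A.1 Crossing splits and the factor 2

**Lemma 1.** *Let $y,w$ have norm at most 1, and rank at most $k$ across $C$ and $C'$ respectively. For every integer $K\ge1$ there is a projection $\Pi$ of rank at most $K$ on $H_{C\cap C'}$ such that*
$$|\langle(I-\Pi)y,w\rangle|\le k^{3/2}K^{-1/2}.$$

*Proof.* Label the sets $C\cap C'$, $C\setminus C'$, $C'\setminus C$ and $(C\cup C')^c$ by $1,2,3,4$. Let $\Pi$ project onto the top $K$ eigenvectors of $\rho_1(y)$.

Write $(I-\Pi)y=\sum_la_l\otimes b_l$ with at most $k$ terms, where the $b_l\in H_{34}$ are orthonormal. View each $a_l$ as a matrix with rows 1 and columns 2. Then $\sum_la_la_l^*=\rho_1((I-\Pi)y)\preceq I/K$, so $\|a_l\|_{\rm op}\le K^{-1/2}$.

Write $w=\sum_js_j\,c_j\otimes d_j$ with unit $c_j\in H_{13}$, unit $d_j\in H_{24}$, $s_j\ge0$ and $\sum_js_j\le\sqrt k$. In matrix notation,
$$|\langle a_l\otimes b_l,\,c_j\otimes d_j\rangle|=|\langle a_l,\,c_j\bar b_ld_j^{\top}\rangle|\le\|a_l\|_{\rm op}\,\|c_j\bar b_ld_j^\top\|_1\le K^{-1/2}.$$
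Multiply by $s_j$ and sum over $l$ and $j$. ∎

Now give each mode an independent uniform colour in $[m]$, independently of the uniform split $A$. Let $J_c$ be the class of colour $c$. The $2m$ sets $J_c\cap A$ and $J_c\setminus A$ are called *cells*.

**Lemma 2.** *For a unit tensor $T$ and an integer $K\ge1$, there is a tensor $Z$, depending on $A$ and the colouring, with $\|Z\|\le1$, rank at most $k$ across $A$, rank at most $K^2$ across every cell, and*
$$\mathbb E\|T-Z\|^2\le2\tau_k(T)+8mk^{3/2}K^{-1/2}.$$

*Proof.* Condition on the colouring and on the unordered pairs $\{J_c\cap A,\,J_c\setminus A\}$. The cells are now fixed, and the conditional law of $A$ is invariant under each map $A\mapsto A\triangle J_c$.

List the nonempty cells as $E_1,\dots,E_\ell$. Let $P_j$ project onto the top $K^2$ eigenvectors of $\rho_{E_j}(T)$. Define
$$O_0=P_1\cdots P_\ell,\qquad O_j=P_1\cdots P_{j-1}(I-P_j)\quad(j\ge1),\qquad v_j=O_jT.$$
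The $O_j$ are mutually orthogonal projections that sum to $I$. Each is a tensor product over cells, so it cannot increase rank across $A$. Applying them to a best rank-$k$ approximation of $T_A$ gives
$$\tau_k(T;A)\ge\sum_{j\ge0}\tau_k(v_j;A).\tag{3}$$

Fix $j\ge1$ and let $c$ be the colour of $E_j$. We have
$$\rho_{E_j}(v_j)\preceq(I-P_j)\rho_{E_j}(T)(I-P_j)\preceq K^{-2}I.$$
Let $C$ and $C'$ be the sides containing $E_j$ of the splits $A$ and $A\triangle J_c$. Then $C\cap C'=E_j$. Let $y$ and $w$ be the rank-$k$ SVD truncations of $v_j$ across $C$ and $C'$, and take $\Pi$ from Lemma 1. Then $\|\Pi v_j\|\le K^{-1/2}$, $\langle v_j,y\rangle=\|y\|^2$ and $\langle v_j,w\rangle=\|w\|^2$. Expanding a square gives
$$0\le\|v_j-(I-\Pi)y-w\|^2\le\|v_j\|^2-\|y\|^2-\|w\|^2+4k^{3/2}K^{-1/2}.$$
It follows that
$$\|v_j\|^2\le\tau_k(v_j;A)+\tau_k(v_j;A\triangle J_c)+4k^{3/2}K^{-1/2}.\tag{4}$$

Let $Z$ be the rank-$k$ SVD truncation of $v_0$ across $A$. It lies in the range of $O_0$, so it has the required ranks, and
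$$\|T-Z\|^2=\tau_k(v_0;A)+\sum_{j\ge1}\|v_j\|^2.$$
Average over $A$, using (4), the invariance of its law, and (3). Then remove the conditioning. ∎

### A.2 Removing one agent

Fix an integer $K\ge1$ and put $\lambda=1/K$. Define
$$f(x)=(x+\lambda)\ln(1+x/\lambda),\qquad F(\rho)=\mathrm{tr}f(\rho).$$
Since $f(0)=0$, the value $F(\rho)$ depends only on the nonzero eigenvalues of $\rho$. On density matrices, $0\le F\le\Lambda:=1+\ln(1+K)$.

**Lemma 3.** *If $\sigma$ is a random density matrix with mean $\rho$, then*
$$\mathbb EF(\sigma)-F(\rho)\ge\tfrac18\,\mathbb E\|\sigma-\rho\|_{(K)}^2.$$

*Proof.* The scalar inequality $a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2$ gives
$$f(x)-f(y)-f'(y)(x-y)\ge\big(\sqrt{x+\lambda}-\sqrt{y+\lambda}\big)^2.$$
Sum this over pairs of eigenvalues of $\sigma$ and $\rho$, weighted by the squared overlaps of their eigenvectors. With $a=(\sigma+\lambda I)^{1/2}$ and $b=(\rho+\lambda I)^{1/2}$, we obtain
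$$F(\sigma)-F(\rho)-\mathrm{tr}\big(f'(\rho)(\sigma-\rho)\big)\ge\|a-b\|^2.$$
The linear term has mean zero.

For a contraction $G$ of rank at most $K$, both $\|Ga\|^2$ and $\|bG\|^2$ are at most $1+K\lambda=2$. Since $\sigma-\rho=a(a-b)+(a-b)b$, we get $|\mathrm{tr}\,G(\sigma-\rho)|\le2\sqrt2\,\|a-b\|$. Maximise over $G$. ∎

For a unit tensor $\psi$ on a set of modes $B$, with $C$ a uniform subset of $B$, define
$$\Phi(\psi)=\mathbb E_CF(\rho_C(\psi)),\qquad\mu(\psi)=\mathbb E_C\|\rho_C(\psi)\|_{(K)},\qquad\nu_i(\psi)=1-\|\rho_{\{i\}}(\psi)\|_{\rm op}.$$

**Lemma 4.** *For each $i\in B$ there is a finitely supported random unit tensor $\psi'$ on $B\setminus\{i\}$ such that $\mathbb E\,\psi'\psi'^*=\rho_{B\setminus\{i\}}(\psi)$ and*
$$\mathbb E\Phi(\psi')-\Phi(\psi)\ge\nu_i(\psi)\,\mu(\psi)^2/720.$$

*Proof.* In the definitions of $\Phi(\psi)$ and $\mu(\psi)$ we may always use the side of the split that avoids $i$. That side is a uniform subset of $B\setminus\{i\}$.

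*Construction.* The largest eigenvalue of $\rho_{B\setminus\{i\}}(\psi)$ is $1-\nu$, where $\nu=\nu_i(\psi)$. If $\nu=0$, take $\psi'$ to be the corresponding eigenvector. Otherwise divide the eigenvalues into two groups with sums $1-s$ and $s$, such that $s(1-s)\ge2\nu/9$. If $\nu\le1/2$, do this by isolating the largest eigenvalue. If $\nu>1/2$, collect eigenvalues in decreasing order until their sum first reaches $1/3$. That sum is at most $2/3$.

Draw a unit eigenvector $X$ from the first group and $Y$ from the second, with probabilities proportional to the eigenvalues. They are orthogonal. Then use one of two rules, each with probability $1/2$:

1. Output $X$ with probability $1-s$ and $Y$ with probability $s$.
2. Output $\sqrt{1-s}\,X+z\sqrt s\,Y$, where $z$ is a uniform fourth root of unity.

The output $\psi'$ is a unit tensor with the required mean. The construction does not depend on any split.

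*Gain across a fixed split.* Let $B\setminus\{i\}=C\sqcup C'$. Condition on $X,Y$ and view them as matrices with rows $C$. Under either rule, the mean marginals of $\psi'$ on $C$ and $C'$ are, up to transposition,
$$\sigma=(1-s)XX^*+sYY^*,\qquad\sigma'=(1-s)X^*X+sY^*Y.$$
Put $h_1=\|X^*X-Y^*Y\|_{(K)}$ and $h_2=\|YX^*\|_{(K)}$.

Under rule 1, the mean squared Ky Fan deviation on $C'$ is $s(1-s)h_1^2$. Under rule 2, the deviation on $C$ is $\sqrt{s(1-s)}\,(zYX^*+\bar zXY^*)$. Multiplying by $\bar z$ and averaging shows that its mean squared Ky Fan norm is at least $s(1-s)h_2^2$. Lemma 3, applied on both sides, gives
$$2\,\mathbb E\big[F(\rho_C(\psi'))\mid X,Y\big]-F(\sigma)-F(\sigma')\ge\frac{s(1-s)}{16}(h_1^2+h_2^2).\tag{5}$$

*A lower bound on $h_1+h_2$.* Let $\Pi$ project onto the top $K$ right singular vectors of $X$. Put $\alpha=\Pi X^*X\Pi$ and $\beta=\Pi Y^*Y\Pi$, so that $\|\alpha-\beta\|_1\le h_1$. The matrix $Y\Pi X^*$ equals $YX^*$ times a projection of rank at most $K$. Hence
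$$h_2\ge\|Y\Pi X^*\|_1=\|\sqrt\beta\sqrt\alpha\|_1\ge\mathrm{tr}\big(\sqrt\beta\sqrt\alpha\big).$$
The inequality of Powers and Størmer (1970) states that $\|\sqrt\alpha-\sqrt\beta\|^2\le\|\alpha-\beta\|_1$ for positive semidefinite matrices. It yields
$$h_2\ge\tfrac12\big(\mathrm{tr}\,\alpha+\mathrm{tr}\,\beta-\|\alpha-\beta\|_1\big)\ge\|X^*X\|_{(K)}-h_1.$$
Therefore $\|\sigma'\|_{(K)}\le\|X^*X\|_{(K)}+sh_1\le2h_1+h_2$, and so $\|\sigma'\|_{(K)}^2\le5(h_1^2+h_2^2)$. The right side of (5) is thus at least $\nu\|\sigma'\|_{(K)}^2/360$.

*Averaging.* Both $F$ and $\|\cdot\|_{(K)}^2$ are convex. Averaging over $X,Y$ gives
$$2\,\mathbb EF(\rho_C(\psi'))-F(\rho_C(\psi))-F(\rho_{C'}(\psi))\ge\nu\,\|\rho_{C'}(\psi)\|_{(K)}^2/360.$$
Average over $C$, apply Jensen's inequality, and divide by 2. ∎

### A.3 The marginal of a random team

Given a finite decomposition $\rho_A(V)=\sum_xv_xv_x^*$ and projections $\Gamma_x$ on $H_A$, define its *defect* by
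$$\xi_A=\max_P\Big(\sum_x\|P(I-\Gamma_x)v_x\|^2\Big)^{1/2},$$
where $P$ ranges over projections of rank at most $k$.

**Lemma 5.** *For $\delta\in(0,1)$ there is an integer $d=O(\delta^{-18}\ln(2k/\delta))$ with the following property. If $\|V\|\le1$, one can choose a decomposition and projections for every $A$ such that $\mathbb E_A\,\xi_A^2\le3\delta^2$, and each $\Gamma_x$ is either zero or the projection onto degree at most $d$ about some centre.*

*Proof.* By scaling, assume $\|V\|=1$. Put $\kappa=\delta^2$, and use Section A.2 with $K=\lceil k^3\kappa^{-4}\rceil$. Write $\mathcal N(\psi)=\sum_i\nu_i(\psi)$.

*Step 1: remove a random set of agents.* Starting from $\psi_0=V$, remove the modes in uniformly random order, applying Lemma 4 each time. This gives $\psi_0,\dots,\psi_n$. Put $G_j=\mathbb E[\mathcal N(\psi_j)\mu(\psi_j)^2]$. Then $G_n=0$, and telescoping $\Phi$ gives
$$\sum_{j<n}\frac{G_j}{n-j}\le720\Lambda.$$
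For each $j$ we have $\int_0^1\Pr(\mathrm{Bin}(n,t)=j)\,dt=1/(n+1)$. So there is a $t\in[0,1/4]$ such that stopping after an independent $\mathrm{Bin}(n,t)$ number of steps gives a tensor $\psi$ with
$$\mathbb E[\mathcal N(\psi)\mu(\psi)^2]\le2880\Lambda.\tag{6}$$

The set $B$ of remaining modes is $(1-t)$-random. Let $A$ be a $p$-random subset of $B$, drawn with fresh randomness, where $p=1/(2-2t)\in[1/2,2/3]$. Then $A$ is a uniform subset of $[n]$. Given the order, the number of steps and $A$, the mean of $\psi\psi^*$ is $\rho_B(V)$. Hence
$$\rho_A(V)=\mathbb E[\rho_A(\psi)\mid A].\tag{7}$$

*Step 2: compare the biases $p$ and $1/2$.* Fix $B$ and $\psi$, and let $a(\psi)$ be the conditional mean of $\|\rho_A(\psi)\|_{(k)}$. Draw a $2p^2$-random subset $B'$ of $B$, and then independent $1/(2p)$-random subsets $C,C'$ of $B'$. Each of $C,C'$ is $p$-random in $B$, and $C\cap C'$ is uniform in $B$.

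Let $y_C$ be a fixed rank-$k$ SVD truncation of $\psi$ across $C$. By conditional independence,
$$\mathbb E\langle y_C,y_{C'}\rangle=\mathbb E\big\|\mathbb E[y_C\mid B']\big\|^2\ge|\langle\psi,\mathbb Ey_C\rangle|^2=a(\psi)^2.$$
Also $\rho_{C\cap C'}(y_C)\preceq\rho_{C\cap C'}(\psi)$, so Lemma 1 gives
$$|\langle y_C,y_{C'}\rangle|\le\|\rho_{C\cap C'}(\psi)\|_{(K)}^{1/2}+\kappa^2.$$
Together these imply $a(\psi)\le\mu(\psi)^{1/4}+\kappa$.

*Step 3: choose the projections.* Put $N=2880\Lambda\kappa^{-8}$ and $d=\lceil N/\kappa\rceil$. Call $\psi$ *good* if $\mathcal N(\psi)\le N$, and *bad* otherwise. Obtain the $v_x$ by diagonalising each term of the finite mixture (7).

For vectors arising from a good $\psi$, take as centre the top eigenvectors of the one-mode marginals of $\psi$. Let $\Gamma_x$ project onto degree at most $d$ about this centre. The mean degree under $\rho_A(\psi)$ is $\sum_{i\in A}\nu_i(\psi)\le N$. By Markov's inequality, the good terms contribute at most $\kappa$ to $\xi_A^2$.

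For vectors arising from a bad $\psi$, put $\Gamma_x=0$. By (6), $\mathbb E[\mu^2\mathbf 1_{\rm bad}]\le\kappa^8$. By Step 2 and Jensen's inequality, the bad terms contribute to $\mathbb E\,\xi_A^2$ at most
$$\mathbb E[a(\psi)\mathbf 1_{\rm bad}]\le\big(\mathbb E[\mu^2\mathbf 1_{\rm bad}]\big)^{1/8}+\kappa\le2\kappa.\qquad∎$$

### A.4 Replacing one side of a low-rank matrix

**Lemma 6.** *Let $\|V\|\le1$, and fix a decomposition of $\rho_A(V)$ with projections $\Gamma_x$ and defect $\xi_A$. View tensors as matrices with rows $A$. Let $Z$ have rank at most $k$ and $\|Z\|\le1$, and let $D\ge1$ be an integer. There is a matrix $Y$, with $\|Y\|\le1$ and rows in the row space of $Z$, such that*
$$|\langle V,Z-Y\rangle|\le\xi_A+D^{-1/2}.$$
*Moreover, the following hold for every unit vector $y$.*

*(a) If the range of each $\Gamma_x$ consists of tensors of degree at most $d$, then $W_d(Yy)\le D$.*

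*(b) If $W_0(\Gamma_xv)\le B_0\|v\|$ for all $x$ whenever $v$ is a rank-one tensor or lies in the column space of $Z$, then $W_0(Yy)\le(1+\sqrt kB_0)^D$.*

*Proof.* Let $\Pi$ project onto the range of $Z^*$. Since $VV^*=\sum_xv_xv_x^*$, polar decomposition gives vectors $q_x$ with
$$V\Pi=\sum_xv_xq_x^*,\qquad\sum_xq_xq_x^*\preceq\Pi.$$
In particular, $\sum_x\|q_x\|^2\le k$. On the space of matrices $X$ with $X=X\Pi$, define
$$\mathcal G(X)=\sum_x\Gamma_xXq_xq_x^*.$$
This map is self-adjoint, and $\langle X,\mathcal GX\rangle=\sum_x\|\Gamma_xXq_x\|^2$ lies in $[0,\|X\|^2]$.

In the sum $\langle V,X\rangle=\sum_x\langle v_x,Xq_x\rangle$, split $v_x$ into $\Gamma_xv_x$ and $(I-\Gamma_x)v_x$. The vectors $Xq_x$ all lie in one space of dimension at most $k$, and $\sum_x\|v_x\|^2\le1$. Cauchy–Schwarz therefore gives
$$|\langle V,X\rangle|\le\langle X,\mathcal GX\rangle^{1/2}+\xi_A\|X\|.$$
Take $X=(I-\mathcal G)^DZ$ and $Y=Z-X$. Both have norm at most 1. Since $t(1-t)^{2D}\le1/D$ on $[0,1]$, the first claim follows.

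For (a), write $Y=\mathcal G(X')$ with $X'=\sum_{j<D}(I-\mathcal G)^jZ$. Then
$$W_d(Yy)\le\sum_x\|X'q_x\|\,|q_x^*y|\le\|X'\|\le D.$$

For (b), put $[X]=\max_{\|y\|\le1}W_0(Xy)$. The same calculation gives $[\mathcal GZ]\le B_0$. The hypothesis on rank-one tensors implies $W_0(\Gamma_xv)\le B_0W_0(v)$ for every $v$. Hence, for every $X$,
$$[\mathcal GX]\le B_0[X]\max_{\|y\|\le1}\sum_x\|q_x\|\,|q_x^*y|\le\sqrt k\,B_0[X].$$
Now expand $Y=Z-(I-\mathcal G)^DZ$ binomially. ∎

The next lemma supplies the hypothesis of part (b).

**Lemma 7.** *Partition $A$ into at most $m$ cells and fix a centre. Let $\Gamma$ project onto the sum of those $H^J$ for which $|J|\le d$ and $J$ meets each cell at most once. If $v$ lies in a tensor product over the cells of subspaces of dimension at most $K'$, then*
$$W_0(\Gamma v)\le(3+3mK')^{d/2}\|v\|.$$

*Proof.* In each cell, project the given subspace onto degree exactly one, and choose an orthonormal basis of the image. Then $\Gamma v$ lies in the span of the tensors that use such a basis vector in at most $d$ cells and the centre elsewhere. These tensors are orthonormal, and there are at most $(1+mK')^d$ of them.

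A unit tensor of degree exactly one has the form $\sum_iy_i\otimes\bigotimes_{j\ne i}g_j$, with $y_i\perp g_i$ and $\sum_i\|y_i\|^2=1$. It equals
$$\mathbb E_z\,\bar z\bigotimes_i(g_i+zy_i),$$
where $z$ is a uniform $(n+1)$-st root of unity. So its weight $W_0$ is at most $\prod_i(1+\|y_i\|^2)^{1/2}\le\sqrt3$. Each of the orthonormal tensors above thus has weight at most $3^{d/2}$. Apply Cauchy–Schwarz to the coefficients of $\Gamma v$. ∎

### A.5 Proof of Theorems 1–3

Put $\delta=\epsilon/22$ and take $d$ from Lemma 5. Set
$$D=\lceil\delta^{-2}\rceil,\qquad m=\lceil d^2\delta^{-2}\rceil,\qquad K=\lceil64m^2k^3\delta^{-2}\rceil.$$
Draw $A$ and an $m$-colouring as in Section A.1.

**Step 1: a random comparison tensor.** We choose $Z$ with $\|Z\|\le1$ and rank at most $k$ across $A$.

- For Theorem 1, use Lemma 2. Then $\mathbb E\|T-Z\|^2\le2\tau_k(T)+\delta$.
- For Theorem 2, use the rank-$k$ SVD truncation of $T_A$. Then $\mathbb E\|T-Z\|^2=\tau_k(T)$.
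- For Theorem 3, list the cells in $A$ by colour, then the cells in $A^c$, and order each cell at random. By symmetry, this ordering of the modes is uniform. Let $Z$ be a nearest tensor train of bond dimension $k$. These trains form a closed cone, so $Z$ exists and $\|Z\|\le1$. Here $\mathbb E\|T-Z\|^2=t_k(T)$.

For Theorems 1 and 3, $Z$ also has rank at most $K^2$ across every cell. In these two cases put
$$d'=0,\qquad B_0=(3+3mK^2)^{d/2},\qquad B_1=(1+\sqrt kB_0)^D.$$
For Theorem 2 put $d'=d$ and $B_1=D$. In all cases put $B=k^{3/2}B_1^2/\delta$.

**Step 2: replacing $Z$ against a fixed test tensor.** We claim that for every deterministic $V$ with $\|V\|\le1$ there is a random $Y$ such that
$$W_{2d'}(Y)\le B,\qquad\mathbb E|\langle V,Z-Y\rangle|\le9\delta.\tag{8}$$

Take the decompositions of $\rho_A(V)$ and $\rho_{A^c}(V)$ from Lemma 5. They do not depend on the colouring. Each has mean defect at most $\sqrt3\,\delta$.

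For Theorems 1 and 3, replace each nonzero $\Gamma_x$ by the projection $\Gamma_x'$ of Lemma 7 with the same centre. A fixed set of at most $d$ modes repeats a colour with probability at most $\binom d2/m\le\delta^2$. Thus
$$\mathbb E\sum_x\|(\Gamma_x-\Gamma_x')v_x\|^2\le\delta^2.$$
By the triangle inequality, each mean defect is still at most $3\delta$. The column and row spaces of $Z$ lie in tensor products of cell subspaces of dimension at most $K^2$, and so does every rank-one tensor. Lemma 7 therefore verifies the hypothesis of Lemma 6(b) on both sides. For Theorem 2 we use Lemma 6(a) instead.

Apply Lemma 6 to $Z$. It gives $Y_1$ with $W_{d'}(Y_1y)\le B_1$ for every unit $y$. Delete the singular values of $Y_1$ below $\delta/\sqrt k$, which changes it by at most $\delta$ in norm. Call the result $Y_2$. Its left singular vectors $a_l$ number at most $k$ and satisfy $W_{d'}(a_l)\le B_1\sqrt k/\delta$. Its row space still lies in that of $Z$.

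Now apply Lemma 6 to $Y_2$ with the roles of $A$ and $A^c$ exchanged. The result has the form $Y=\sum_la_l\otimes b_l$, where $b_l=Y_{A^c}\bar a_l$ and so $W_{d'}(b_l)\le B_1$. By (1), $W_{2d'}(Y)\le B$. The three replacements change the inner product with $V$ by at most $4\delta+\delta+4\delta$ in expectation. This proves (8).

**Step 3: duality.** Let $T_0$ be the point nearest to $T$ in the ball $\{W_{2d'}\le B/\delta\}$, and put $V=T-T_0$. Then $\mathrm{Re}\langle V,X\rangle\le\mathrm{Re}\langle V,T_0\rangle$ for every $X$ in the ball. Taking $X=0$ and expanding $\|T\|^2=1$ gives
$$0\le\mathrm{Re}\langle V,T_0\rangle\le1,\qquad\|V\|\le1.$$
The ball is invariant under multiplication by phases, so $|\langle V,Y\rangle|\le\delta$ whenever $W_{2d'}(Y)\le B$. The tensor $V$ is deterministic, so (8) gives $\mathbb E|\langle V,Z\rangle|\le10\delta$. Consequently
$$\|V\|^2\le\mathrm{Re}\langle V,T\rangle\le\|V\|\,\mathbb E\|T-Z\|+10\delta\le\tfrac12\|V\|^2+\tfrac12\mathbb E\|T-Z\|^2+10\delta.$$

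Hence $\|T-T_0\|^2\le\mathbb E\|T-Z\|^2+20\delta$. By (2), there is a combination $T'$ of $\lceil B^2\delta^{-3}\rceil$ unit tensors of degree at most $2d'$, with total weight at most $B/\delta$, such that
$$\|T-T'\|^2\le\mathbb E\|T-Z\|^2+21\delta.$$
With Step 1, this gives the three error bounds.

**Step 4: sizes.** For Theorem 2, $B=O(k^{3/2}\delta^{-5})$ and the degree is $2d=O(\delta^{-18}\ln(2k/\delta))$. For Theorems 1 and 3,
$$\ln B=O\big(Dd\ln(2k/\delta)\big)=O\big(\delta^{-20}\ln^2(2k/\delta)\big).$$
A sufficiently large absolute constant $c_0$ gives the stated bounds. ∎

## B Discussion

### B.1 Relation to other methods

When the centre consists of constant functions, degree 1 is the additive class of VDN (Sunehag et al., 2017), and degree 2 contains the pairwise class of FQL (Chen et al., 2018). Sums of degree-0 terms with different centres form the class of TESSERACT. Theorem 2 combines these two ways of enlarging a critic. Its number of terms is polynomial, but a term of degree $d$ can have $(n|U|)^{O(d)}$ parameters.

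The game in Proposition 1 shows why the interactions are needed. It is pairwise, and it is a tensor train of bond dimension 3 when partners are adjacent. Yet for $a=1$, no fixed CP rank captures a nonvanishing share of it as the team grows.

### B.2 Real factors

If $T$ is real, taking the real part of $T'$ does not increase the error. For real vectors $a_i,b_i$, the tensor $\bigotimes_i(a_i+tb_i)$ is a polynomial of degree at most $n$ in $t$. Lagrange interpolation expresses the real part of any complex multiple of its value at $t=\sqrt{-1}$ as a real combination of its values at $n+1$ real points. So the error bounds of Theorems 1, 3 and 4 also hold with real factors, at $n+1$ times the stated rank. We do not claim the weight bounds for these real decompositions.
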